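# Instance-Optimal Online Convex Optimization via Hindsight Gradient Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients in online convex optimization often consist of a few dense directions plus a part that is small in most coordinates. SLR-FTRL and the known parameter-free methods compete with the better of a diagonal and a full-matrix learner, so they can lose both advantages when both structures are present. We prove the joint regret bound
$$\widetilde O\Big(\sqrt{r\textstyle\sum_t\langle g_t,u\rangle^2}+\sum_j|u_j|\sqrt{\textstyle\sum_tS_{t,j}^2}+(r+1)\|u\|_1+1\Big)$$
for every comparator $u$ and every decomposition $g_t=L_t+S_t$ in which the $L_t$ span $r$ dimensions. The decomposition is chosen in hindsight and may depend on $u$. We also prove a matching lower bound on every gradient sequence. It follows that one algorithm nearly attains the *local* empirical Rademacher complexity of all solid comparator sets at once. That algorithm takes exponential time. A second one uses $\widetilde O(d^2(T+d))$ operations in total and does the same for the balls of all symmetric norms. On an example with rank one and sparsity one, both have polylogarithmic regret, whereas the earlier bounds are $\Omega(T^{1/4})$.

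## 1 Introduction

An adaptive gradient method is useful to the extent that it finds structure in the gradients. In online convex optimization (OCO), a learner plays $w_t\in\mathbb R^d$, observes a subgradient $g_t$, and is compared with a fixed point $u$. Diagonal preconditioning helps when individual coordinates carry little gradient mass, and full-matrix preconditioning helps when the gradients span few dimensions (Duchi et al., 2011). Each benefit is fragile. One dense direction can inflate every coordinate, and a 1-sparse perturbation can raise the rank to $d$.

The paper *Adaptive Online Convex Optimization via Sparse-Low-Rank Gradient Decomposition*, cited here as [SLR], addresses this by mixing two learners. Its main theorem bounds the regret of SLR-FTRL by $\min\{R_T^L,R_T^S\}+\widetilde O(B_w\sqrt T)$. It needs an online decomposition oracle, the rank and sparsity as inputs, and a bound $B_w$ on the iterates. Each of $R_T^L$ and $R_T^S$ contains a cross-contamination term proportional to the total squared norm of the other component. [SLR] leaves open a joint upper bound, the removal of $B_w$, and a joint lower bound. Selection between learners can already be done without $B_w$ (Cutkosky, 2019), so progress requires beating the better of the two learners.

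We obtain all three improvements. Let $X$ be the matrix with columns $g_t$. Write $X=L+S$ in any way, let $r=\operatorname{rank}L$, and let $\nu_j$ be the Euclidean norm of row $j$ of $S$. Our regret is governed by
$$\inf_{X=L+S}\Big\{\sqrt r\,\|X^\top u\|+\sum_j|u_j|\nu_j\Big\}.\tag{1}$$
The rank is charged only for the gradient variance along $u$, and each residual coordinate only for the weight that $u$ gives it. **Sparse-Bet** attains (1). The efficient algorithm **Split-Bet** attains (1) with $|u_j|$ and $\nu_j$ paired in sorted order.

These results have limits. Sparse-Bet runs in polynomial time only when the rank is capped by a constant. Split-Bet has a large, unoptimized logarithmic factor and is slower than SLR-FTRL at small rank. Optimality holds up to logarithms and an additive term that grows only polylogarithmically in $T$.

**Table 1.** Leading terms, without logarithms. Here $V_T=XX^\top$, and $\downarrow$ sorts absolute values in decreasing order.

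| Method | Bound | Value in Section 6 |
|---|---|---|
| SLR-FTRL [SLR] | $\min\{R_T^L,R_T^S\}+B_w\sqrt T$ | $\Omega(T^{1/2})$ |
| Coordinate-wise betting (Cutkosky & Orabona, 2018) | $\sum_j\lvert u_j\rvert(\sum_tg_{t,j}^2)^{1/2}$ | $\Omega(T^{1/4})$ |
| Matrix-FreeGrad (Mhammedi & Koolen, 2020) | $(u^\top(I+V_T)u\,\ln\det(I+V_T))^{1/2}$ | $\Omega(T^{1/4})$ |
| Sum of the previous two (Cutkosky, 2019) | best split of $u$ between them | $\Omega(T^{1/4})$ |
| **Split-Bet** | $\inf\{\sqrt r\lVert X^\top u\rVert+\sum_ju_j^\downarrow\nu_j^\downarrow\}$ | $\widetilde O(1)$ |
| **Sparse-Bet** | (1) | $\widetilde O(1)$ |

The contributions are the following.

- **Algorithm.** Split-Bet decomposes gradients by a self-weighted ridge regression. It combines its two learners through a matrix, so that their regrets add exactly.
- **Upper bound.** Theorem 1 competes with all decompositions and all comparators at once. It assumes only convexity and bounded gradients.
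- **Lower bound.** Theorem 2 shows that the best decomposition determines the difficulty of every gradient sequence, even for a learner that knows the sequence up to signs.

## 2 Related Work

Three lines of research bear on these results.

### 2.1 Adaptive Preconditioning and Structured Losses

Bounds in terms of $\sum_t\langle g_t,u\rangle^2$ appear in Cutkosky & Orabona (2018), Mhammedi & Koolen (2020) and Cutkosky (2020). They pay for the dimension, log-determinant or rank of the whole gradient matrix. Sketching methods pay for its spectral tail (Luo et al., 2016). In the experts setting, Hazan et al. (2016) treat losses in an unknown subspace, and Barman et al. (2018) treat sparse-plus-low-rank losses with a known subspace.

The closest notion of optimality is that of Foster et al. (2017). They show that empirical Rademacher complexity is the best possible sequence-dependent bound, and they attain it for the balls of many norms fixed in advance. Our benchmark also restricts the ball to comparators of small variance, as in the statistical theory of Bartlett et al. (2005). This can reduce the complexity polynomially. Our learner is told neither the ball nor the variance level.

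### 2.2 Parameter-Free Learning and Sparsity Priors

Our base learners use coin betting (Orabona & Pál, 2016), a grid of betting fractions (van Erven & Koolen, 2016), the direction-magnitude reduction (Cutkosky & Orabona, 2018), and addition of iterates (Cutkosky, 2019). Lemma 1 collects these known tools.

Sparse-Bet uses a sparsity prior, as Gerchinovitz (2013) does for online regression. Rigollet & Tsybakov (2011) combine such priors with Maurey's sampling argument. We need a version of that argument that preserves some linear constraints exactly. It is in the spirit of the rounding results of Deville & Tillé (2004) and Bansal (2019), and we claim no novelty for it.

### 2.3 Low-Rank Approximation and Local Complexity

Our coordinate reweighting is inspired by Lewis weights (Cohen & Peng, 2015). Woodruff & Yasuda (2023) study online $\ell_p$ subspace approximation when points arrive one at a time. Here the points are the rows of $X$, and all of them gain a coordinate in each round. Controlling symmetric norms through sums of largest entries is a classical use of majorization.

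Wei et al. (2020) relate local Gaussian widths to Kolmogorov widths for ellipses. Theorem 2 is a relation of that kind. Its proof uses random-sign rounding in the manner of Nemirovski et al. (1999).

## 3 Preliminaries and Problem Setup

### 3.1 Notation

The norm $\|\cdot\|$ is Euclidean, and $e_j$ is the $j$-th basis vector. We write $X=[g_1,\dots,g_T]\in\mathbb R^{d\times T}$ and $V_t=\sum_{\tau\le t}g_\tau g_\tau^\top$. For a matrix $S$, $\nu(S)$ is its vector of row norms. A decomposition $X=L+S$ has *profile* $(r,\nu)=(\operatorname{rank}L,\nu(S))$.

For a vector $a$, the vector $a^\downarrow$ lists the $|a_j|$ in decreasing order, and $\operatorname{top}_k(a)=\sum_{j\le k}a_j^\downarrow$. Inequalities between vectors are coordinatewise. The letter $C$ denotes absolute constants. We set $\Lambda=\ln(2dT(2+\|u\|_1))$ and
$$q=4\lceil\log_2(2dT)\rceil,\quad\kappa=\frac1{10q},\quad\theta=\exp(\kappa),\quad\gamma=\sqrt{5/\kappa},\quad K=96q^{3/2}.$$
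Thus $4\le q\le C\Lambda$ and $1\le\gamma\le K$.

### 3.2 Protocol and Benchmark

In round $t$ the learner plays $w_t\in\mathbb R^d$ and receives $g_t\in\partial f_t(w_t)$. We bound
$$R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle\ \ge\ \sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big).$$

A set $\mathcal U$ is *solid* if $u\in\mathcal U$ and $|v|\le|u|$ imply $v\in\mathcal U$. Examples are boxes, weighted $\ell_p$ balls, and their intersections with the set of $k$-sparse vectors. A norm is *symmetric* if it is invariant under permutations and sign changes of coordinates. Its balls are solid.

For $\sigma>0$ and uniformly random $\xi\in\{\pm1\}^T$, define
$$\mathcal U_\sigma=\{u\in\mathcal U:\|X^\top u\|\le\sigma\},\qquad\operatorname{Rad}(\mathcal U,\sigma)=\mathbb E\sup_{u\in\mathcal U_\sigma}\langle X\xi,u\rangle.$$

### 3.3 Assumptions

**Assumption 1** (Convexity and Bounded Gradients). *Each $f_t:\mathbb R^d\to\mathbb R$ is convex, and $\|g_t\|\le1$.*

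A known bound $G$ reduces to this case by scaling. We take $T$ as known; restarting at powers of two removes this at the cost of a factor $O(\log 2T)$. Both algorithms are deterministic, so the adversary may be adaptive.

## 4 Algorithms: Split-Bet and Sparse-Bet

A *bettor* $(v,\pi)$ facing loss vectors $\ell_t$ starts with wealth $W_0=\pi$, plays $W_{t-1}v$, and updates $W_t=W_{t-1}(1-\langle\ell_t,v\rangle)$. Lemma 1 builds a scalar learner and a Euclidean learner from bettors.

A *weight rule* is a nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$ such that $\varphi(x)/x^q$ is nonincreasing and $\varphi(x)\le x/\gamma^2$. We always write $\psi(x)=x\varphi(x)$.

> **Algorithm 1: Splitter with rule $\varphi$.** Set $V_0=0$ and $A_{1j}=\gamma^2$ for all $j$. In round $t$:
>
> 1. Let the *level* $x_{tj}$ be the largest of $\gamma,\gamma\theta,\gamma\theta^2,\dots$ that is at most $\sqrt{A_{tj}}$.
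> 2. Set $\omega_{tj}=\varphi(x_{tj})/x_{tj}$, $D_t=\operatorname{diag}(1/\omega_{tj})$ and $H_t=V_{t-1}+D_t$.
> 3. Receive $g_t$. Set $y_t=H_t^{-1}g_t$, $s_t=D_ty_t$ and $z_t=(\langle g_1,y_t\rangle,\dots,\langle g_{t-1},y_t\rangle,0,\dots,0)$.
> 4. Set $A_{t+1,j}=\max\{A_{tj}+s_{tj}^2,\ Q(V_t,D_t)_{jj}\}$, where $Q(V,D)=D-D(V+D)^{-1}D$.

A splitter may run on any $n\le T$ consecutive rounds. We then number these rounds from 1, and $X$ and $V_t$ refer to their gradients. By construction,
$$g_t=Xz_t+s_t,\qquad h_t:=\langle g_t,y_t\rangle=\|z_t\|^2+\sum_j\omega_{tj}s_{tj}^2\le1.\tag{2}$$
The inequality holds because $D_t\succeq\gamma^2I$. The *cost* of the run is $N=\sum_th_t$, and its *final levels* are $x_j=x_{n+1,j}$.

### 4.1 Key Design Principle: Splitting the Regret Exactly

A *split learner* runs a splitter. It feeds $z_t$ to a Euclidean learner, whose outputs we call $a_t$. It feeds $s_{tj}$, with hint $x_{tj}$, to the $j$-th of $d$ scalar learners, whose outputs form $b_t$. It plays
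$$w_t=H_t^{-1}(Xa_t+D_tb_t).$$
Since $a_t\in\operatorname{span}(z_1,\dots,z_{t-1})$, this uses only past gradients, and $\langle y_t,Xa_t\rangle=\langle z_t,a_t\rangle$. With (2), we get
$$\langle g_t,w_t-u\rangle=\langle z_t,a_t-X^\top u\rangle+\langle s_t,b_t-u\rangle.\tag{3}$$
There is no cross term. The Euclidean learner competes with $X^\top u$, whose squared norm is the variance along $u$. It remains to make the cost comparable to $r$ and the final levels comparable to $\nu$.

### 4.2 Choosing the Weight Rule

We use three grids, each with at most $q$ points:
$$\rho\in\{2q\,2^i:0\le i\le\lceil\log_2d\rceil\},\qquad k\in\{2^i:0\le i\le\lfloor\log_2d\rfloor\},$$
$$\lambda\in\{2K2^i:0\le i\le\lceil\log_2(1+\sqrt T)\rceil\}.$$
Each triple defines the weight rule
$$\varphi_{\rho,k,\lambda}(x)=\min\Big\{\frac x{\gamma^2},\ \frac\rho{k\lambda},\ \frac\rho{k\lambda}\Big(\frac x\lambda\Big)^q\Big\}.$$

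> **Algorithm 2: Split-Bet.**
>
> 1. For each triple, run a *test* splitter with rule $\varphi_{\rho,k,\lambda}$ from round 1.
> 2. Let $\lambda_t(\rho,k)$ be the least $\lambda$ whose test has cost at most $\rho$ before round $t$. An *epoch* of $\rho$ is a maximal interval on which $(\lambda_t(\rho,k))_k$ is constant.
> 3. On each epoch of each $\rho$, run a fresh split learner with the rule
> $$\varphi(x)=\frac1{4K}\max_k\varphi_{\rho,k,\lambda_t(\rho,k)}\Big(\frac x{4K}\Big).$$
> 4. Also run one Euclidean learner on $g_t$, and one scalar learner with hints $1$ on each coordinate of $g_t$.
> 5. Play the sum of the outputs from steps 3 and 4.
>
> Every base learner uses $\varepsilon=1/(4dq^3)$.

The function in step 3 is again a weight rule. Lemma 6 shows that $\lambda_t(\rho,k)$ exists. It is nondecreasing in $t$, so each $\rho$ has at most $q^2$ epochs.

### 4.3 Betting on Sparse Vectors

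> **Algorithm 3: Sparse-Bet.** Let $n=4dT$. For each $v\in\frac1n\mathbb Z^d$ with $\|v\|_1\le\frac12$, run a bettor on the losses $g_t$ with initial wealth $\pi_v=\frac12(4dn)^{-\|v\|_0}$. Play the sum of their outputs.

This algorithm never computes a decomposition. Its analysis shows that a good decomposition lets us exchange $u$ for a sparse comparator with the same linear loss.

### 4.4 Computational Complexity

A splitter maintains its inverse matrix by rank-one updates, each costing $O(d^2)$ operations. There is one update per round and one per level change. Lemma 3 allows only $O(dq^2)$ level changes.

The Euclidean learner inside a split learner keeps a direction $\bar a_t$, for which it suffices to store $X\bar a_t$ and $\|\bar a_t\|$. Indeed,
$$\langle z_t,\bar a_t\rangle=\langle y_t,X\bar a_t\rangle,\qquad Xz_t=g_t-s_t,\qquad\|z_t\|^2=\langle y_t,g_t-s_t\rangle.$$
At most $2q^3$ splitters are started, so Split-Bet uses $\widetilde O(d^2(T+d))$ arithmetic operations.

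Sparse-Bet has exponentially many bettors. Keeping only those with $\|v\|_0\le3(r_0+3)$ preserves its guarantee for all $r\le r_0$, in time $(2dT)^{O(r_0+1)}$.

## 5 Theoretical Analysis

We state the lemmas first, followed by the upper bound, the lower bound and their consequences. Appendix A contains the proofs.

### 5.1 Supporting Lemmas

**Lemma 1** (Base Learners). *Let $0<\varepsilon\le1$.*

*(a) If $|\langle\ell_t,v\rangle|\le\frac12$ for all $t$, the bettor $(v,\pi)$ has regret at most $\pi$ against $0$. Against $\alpha v$ with $\alpha>0$, its regret is at most $\pi+\alpha\sum_t\langle\ell_t,v\rangle^2+\alpha\ln(\alpha/\pi)$.*

*(b) There is a scalar learner that receives a hint $m_t\ge|\ell_t|$ before each round and has the following guarantee. If $B\in[1,4\gamma T]$ is at least $\max_tm_t$ and $(\sum_t\ell_t^2)^{1/2}$, its regret against $b$ is at most $\varepsilon+C|b|B\ln(2\gamma T(1+|b|)/\varepsilon)$.*

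*(c) For $\|\ell_t\|\le1$ there is a Euclidean learner whose outputs lie in the span of the past losses. Its regret against $a$ is at most $\varepsilon+C\|a\|(1+\sum_t\|\ell_t\|^2)^{1/2}\ln(2\gamma T(1+\|a\|)/\varepsilon)$.*

**Lemma 2** (Constructing Decompositions).

*(a) If $X=XZ+E$, then $X$ has a decomposition with $r\le4\|Z\|_F^2$ and $\nu\le2\nu(E)$.*

*(b) Given decompositions with profiles $(r_i,\nu^{(i)})$, there is one with $r\le\sum_ir_i$, $\nu\le\min_i\nu^{(i)}$ and $\|L\|_F\le\|X\|_F$.*

Lemmas 3–5 concern any run of a splitter with any weight rule.

**Lemma 3** (Stability). *For all $t$ and $j$,*
$$x_{t+1,j}\in\{x_{tj},\theta x_{tj}\},\qquad A_{t+1,j}<\theta^4x_{tj}^2,\qquad|s_{tj}|\le x_{tj}.$$
*Moreover, $(\sum_ts_{tj}^2)^{1/2}\le\theta x_j$ and $x_j\le2\gamma T$.*

**Lemma 4** (Cost Controls the Levels). $\ \sum_{j:x_j>\gamma}\psi(x_j)\le24qN$.

**Lemma 5** (Decompositions Control the Cost). *For every decomposition of the run's gradient matrix, with profile $(r,\nu)$,*
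$$N\le qr+\frac1{24q}\sum_j\psi\big(K(1+\nu_j)\big).$$

**Lemma 6** (One Split for All Symmetric Norms). *Split-Bet is well defined. Let $X$ have a decomposition with profile $(r,\nu)$. Put $\bar r=\max\{r,1\}$, and let $\rho$ be the least grid value that is at least $2q\bar r$. On every epoch of $\rho$, the splitter in step 3 satisfies $N\le36q^3\bar r$ and*
$$\operatorname{top}_k(x)\le Cq^6\big(k+\operatorname{top}_k(\nu)\big)+Cq^4\sqrt{k\bar r}\qquad(1\le k\le d).$$

**Lemma 7** (Sparse Substitute). *Let $X$ have a decomposition with profile $(r,\nu)$, and put $m=r+3$. For every $u$ there is a $u'$ with $\|u'\|_0\le3m$, $\|u'\|_1=\|u\|_1$, $\sum_t\langle g_t,u'-u\rangle=0$ and*
$$\|X^\top(u'-u)\|\le\frac2{\sqrt m}\sum_j|u_j|\nu_j.$$

### 5.2 Main Result: Joint Regret Bounds

**Theorem 1** (Main Result). *Under Assumption 1, the following hold for every $u\in\mathbb R^d$ and every decomposition of $X$, with profile $(r,\nu)$.*

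*(a) Sparse-Bet satisfies*
$$R_T(u)\le1+C\sqrt\Lambda\Big(\sqrt r\,\|X^\top u\|+\sum_j|u_j|\nu_j\Big)+C(r+1)\Lambda\|u\|_1.\tag{4}$$

*(b) Split-Bet satisfies*
$$R_T(u)\le1+C\Lambda^9\Big(\sqrt r\,\big(\|X^\top u\|+\|u\|\big)+\sum_ju_j^\downarrow(\nu_j^\downarrow+1)\Big),\tag{5}$$
*as well as*
$$R_T(u)\le1+C\Lambda\min\Big\{\|u\|\sqrt{1+\|X\|_F^2},\ \sum_j|u_j|\big(1+\nu_j(X)\big)\Big\}.\tag{6}$$

*Remark* 1 (Special cases). Taking $L=0$ in (4) gives the coordinate-wise bound, and taking $S=0$ gives the full-matrix bound. In (5), Hölder's inequality gives $\sum_ju_j^\downarrow\nu_j^\downarrow\le\|u\|_p\|\nu\|_{p'}$ for all conjugate pairs $p,p'$ at once. Dense noise of norm at most $\epsilon$ per round can be absorbed into $S$. It adds at most $\epsilon\|u\|\sqrt T$ inside the parentheses.

*Remark* 2 (The variance must involve $X$). One cannot replace $\|X^\top u\|$ by $\|L^\top u\|$. Take $T=d^4$ and $g_t=\xi_te_{j_t}$, with $j_t$ cycling through the coordinates and random signs $\xi_t$. Let $u\in\{\pm1\}^d$ minimize the total loss. By Khintchine's inequality, the expected regret is at least $\sqrt{dT/2}=d^{5/2}/\sqrt2$. For $S=uu^\top X/d$ we have $L^\top u=0$ and $\nu_j=\sqrt T/d$, so the modified bounds would be $\widetilde O(d^2)$.

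### 5.3 Joint Lower Bound on Every Sequence

**Theorem 2** (Joint Lower Bound). *Fix any matrix $X$, any nonempty bounded solid set $\mathcal U$, and $\sigma>0$.*

*(a) On the linear losses with gradients $\xi_tg_t$, every deterministic algorithm has $\mathbb E\sup_{u\in\mathcal U_\sigma}R_T(u)=\operatorname{Rad}(\mathcal U,\sigma)$, even if it knows $X$, $\mathcal U$ and $\sigma$.*

*(b) If $\mathcal U$ is also closed and convex, then*
$$\operatorname{Rad}(\mathcal U,\sigma)\ge\frac1{8\sqrt{\ln2d}}\ \inf_{X=L+S}\Big\{\sigma\sqrt r+\sup_{v\in\mathcal U}\sum_j|v_j|\nu_j\Big\}.$$

Changing the signs of columns affects neither $\mathcal U_\sigma$ nor the available profiles. The adversary in part (a) therefore presents whatever combination of structures $X$ has.

### 5.4 Corollaries

**Corollary 3** (Instance Optimality). *On every gradient sequence and for every $\sigma>0$:*

*(a) For every bounded solid $\mathcal U$ and $u\in\mathcal U_\sigma$, Sparse-Bet has*
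$$R_T(u)\le1+C\Lambda\big(\operatorname{Rad}(\mathcal U,\sigma)+d\|u\|_1\big).$$

*(b) For every ball $\mathcal U$ of a symmetric norm and $u\in\mathcal U_\sigma$, Split-Bet has*
$$R_T(u)\le1+C\Lambda^{10}\big(\operatorname{Rad}(\mathcal U,\sigma)+\sqrt d\,\|u\|\big).$$

**Corollary 4** (Recovery of the SLR-FTRL Bound). *Suppose the gradients satisfy Assumptions 1–6 of [SLR] with $G=1$, for some oracle and some $\delta$ and $B_w$. Let $R_T^L,R_T^S$ be as in equations (12) and (13) there. Without access to the oracle or these parameters, Split-Bet has*
$$R_T(u)\le\min\{R_T^L,R_T^S\}+1+CB_w\sqrt T\,\ln\big(2dT(2+B_w)\big).$$

## 6 A Separating Example

Let $d\ge2$ and $T=4d^2$, and let $\mathbf 1$ be the all-ones vector. Let $g_t$ cycle through the $2d$ vectors $(\mathbf 1\pm e_j)/(2\sqrt d)$, with an arbitrary overall sign in each round. Then $\|g_t\|\le1$ and $V_T=d\,\mathbf 1\mathbf 1^\top+I$.

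Separating $\mathbf 1$ from $e_j$ gives $r=1$, a 1-sparse residual, and $\nu_j=1$ for all $j$. For $u=e_1-e_2$ we have $\|X^\top u\|=\sqrt2$. Thus (4) is $O(\log T)$ and (5) is $O(\log^9T)$. The earlier guarantees are polynomially larger.

- For any comparator $v$, the coordinate-wise, Euclidean and rank-based bounds are at least $\sqrt d\,\|v\|$.
- So is the log-determinant bound with any ridge parameter $\lambda>0$, since
$$v^\top(V_T+\lambda I)v\,\ln\det(I+V_T/\lambda)\ge\|v\|^2d(1+\lambda)\ln(1+1/\lambda)\ge d\|v\|^2.$$
Splitting $u$ among all these learners therefore still costs $\Omega(T^{1/4})$.
- Every solid set containing $u$ has unlocalized Rademacher complexity at least $\mathbb E|(X\xi)_1|\ge\sqrt{d/2}$.
- Even with the true decomposition, $R_T^L\ge2\sqrt{\delta+d^2}-\sqrt\delta$ and $R_T^S\ge\sqrt\delta+4d^2/\sqrt\delta$. Both are at least $\sqrt T/2$.
- Adding the two AdaGrad bounds does not help. Every decomposition has $\operatorname{tr}(LL^\top)^{1/2}+\sum_j\nu_j\ge\|X\|_{\rm op}\ge\sqrt T/2$.

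## 7 Conclusion

Low-rank and coordinate structure can be exploited together, without an oracle and with the decomposition chosen separately for each comparator. Up to logarithms and lower-order terms, the resulting regret is optimal on every gradient sequence for the comparator sets of Corollary 3. It remains open whether (4) can be attained in polynomial time for unbounded rank, and how far the logarithmic factor in (5) can be reduced.

## A Proofs

We use the following observation of Cutkosky (2019). If outputs are added, the regret against $u$ equals one learner's regret against $u$ plus the other learners' regrets against $0$.

### A.1 Proof of Lemma 1 (Base Learners)

(a) The bettor's total loss is $\pi-W_T\le\pi$. The inequality $\ln(1-x)\ge-x-x^2$ for $|x|\le\frac12$ gives
$$-\sum_t\langle\ell_t,v\rangle\le\ln(W_T/\pi)+\sum_t\langle\ell_t,v\rangle^2.$$
Multiply by $\alpha$, add the total loss, and use $\alpha\ln(W/\pi)-W\le\alpha\ln(\alpha/\pi)$.

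(b) Share the wealth $\varepsilon$ equally among the bettors $v=\pm2^{-i}$ with $1\le i\le\lceil\log_2(4\gamma T)\rceil+1$, and add their outputs. Retire a bettor as soon as a hint satisfies $|v|m_t>\frac12$. No bettor loses more than its share.

For $b\ne0$, choose $v$ with the sign of $b$ and $1/(4B)<|v|\le1/(2B)$. This bettor is never retired, and $v^2\sum_t\ell_t^2\le\frac14$. Apply (a) with $\alpha=b/v\le4|b|B$.

(c) Let $\bar a_t$ follow projected gradient descent on the unit ball, starting from $0$, with steps $\eta_t=(1+\sum_{\tau\le t}\|\ell_\tau\|^2)^{-1/2}$. Its regret on the ball is at most
$$\frac2{\eta_T}+\frac12\sum_t\eta_t\|\ell_t\|^2\le\frac3{\eta_T}.$$
Run the learner of (b) on $\langle\ell_t,\bar a_t\rangle$ with hints $1$, call its output $b_t$, and play $b_t\bar a_t$. For $a\ne0$,
$$\langle\ell_t,b_t\bar a_t-a\rangle=\langle\ell_t,\bar a_t\rangle(b_t-\|a\|)+\|a\|\big\langle\ell_t,\bar a_t-a/\|a\|\big\rangle.$$
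Sum over $t$. For $a=0$ only the first term is present. ∎

### A.2 Proof of Lemma 2 (Constructing Decompositions)

(a) Split the singular value decomposition as $Z=Z_1+Z_2$, where $Z_1$ takes the singular values above $\frac12$. Then $\operatorname{rank}Z_1\le4\|Z\|_F^2$ and $\|(I-Z_2)^{-1}\|_{\rm op}\le2$. The required decomposition is
$$X=XZ_1(I-Z_2)^{-1}+E(I-Z_2)^{-1}.$$

(b) Let $P$ be the orthogonal projector onto the sum of the row spaces of the low-rank parts, and take $L=XP$. Each row of $L$ is the point of that subspace nearest to the corresponding row of $X$. ∎

### A.3 Proof of Lemma 3 (Stability)

The matrix $Q$ is the parallel sum of $V$ and $D$:
$$v^\top Q(V,D)v=\min_\beta\big\{\beta^\top V\beta+(v-\beta)^\top D(v-\beta)\big\},\tag{7}$$
with minimizer $\beta=(V+D)^{-1}Dv$. Hence $Q\preceq V$, $Q$ is increasing in $D$, and $Q(V,\theta D)\preceq\theta Q(V,D)$. Put
$$c_{tj}=Q(V_{t-1},D_t)_{jj},\qquad c'_{tj}=Q(V_t,D_t)_{jj}\le A_{t+1,j}.$$

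We have $s_{tj}=\langle g_t,\beta\rangle$ for $\beta=H_t^{-1}D_te_j$. This $\beta$ is the minimizer in (7) for $v=e_j$, so $\gamma^2\|\beta-e_j\|^2\le c_{tj}$. Therefore
$$|s_{tj}|\le1+\sqrt{c_{tj}}/\gamma.\tag{8}$$

We show by induction on $t$ that $A_{t+1,j}\le\theta^2A_{tj}$ for all $j$. For $t\ge2$ the hypothesis gives $x_{tj}\le\theta x_{t-1,j}$. Since $\varphi$ is nondecreasing, $D_t\preceq\theta D_{t-1}$, and so $c_{tj}\le\theta c'_{t-1,j}\le\theta A_{tj}$. The bound $c_{tj}\le\theta A_{tj}$ also holds for $t=1$, where $c_{1j}=0$. By (8) and $A_{tj}\ge\gamma^2$,
$$s_{tj}^2\le(1+\sqrt\theta)^2A_{tj}/\gamma^2\le\kappa A_{tj}.$$
The Sherman–Morrison formula gives
$$c'_{tj}=c_{tj}+s_{tj}^2/(1+h_t).\tag{9}$$
Thus $A_{t+1,j}\le(\theta+\kappa)A_{tj}\le\theta^2A_{tj}$, which completes the induction.

The first three claims now follow from $A_{tj}<\theta^2x_{tj}^2$ and $\kappa\theta^2\le1$. Next, $\sum_ts_{tj}^2\le A_{n+1,j}\le\theta^2x_j^2$. Finally, $c_{tj},c'_{tj}\le T$, so (8) gives $s_{tj}^2\le4T$. Hence $x_j^2\le A_{n+1,j}\le\gamma^2+5T^2\le4\gamma^2T^2$. ∎

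### A.4 Proof of Lemma 4 (Cost Controls the Levels)

The accumulators grow both through residuals and through changes of weights. We show that the second source accounts for only a fixed fraction of the weighted growth.

Put $\Delta_{1j}=0$ and $\Delta_{tj}=(c_{tj}-c'_{t-1,j})_+$ for $t\ge2$. By (9) and $c'_{t-1,j}\le A_{tj}$,
$$A_{t+1,j}-A_{tj}\le s_{tj}^2+\Delta_{tj}.\tag{10}$$
Define $P=\kappa\sum_j\sum_{\zeta<x_j}\psi(\zeta)$, where $\zeta$ ranges over $\gamma,\gamma\theta,\gamma\theta^2,\dots$.

*Total growth.* For $\zeta<x_j$, the interval $[\zeta^2,\theta^2\zeta^2]$ is covered by the intervals $[A_{tj},A_{t+1,j}]$. By Lemma 3, an overlap of positive length forces $x_{tj}\in\{\zeta/\theta,\zeta\}$. In that case $\omega_{tj}\ge\theta^{-q}\varphi(\zeta)/\zeta$. Since $\theta^2-1\ge2\kappa$,
$$\sum_{t,j}\omega_{tj}(A_{t+1,j}-A_{tj})\ge2\theta^{-q}P.\tag{11}$$

*Growth caused by the weights.* Fix $t\ge2$. Let $\underline\omega_j=\min\{\omega_{t-1,j},\omega_{tj}\}$, which is at least $\theta^{-q}\omega_{tj}$. Let $\bar c_j=Q(V_{t-1},\operatorname{diag}(1/\underline\omega))_{jj}$. By monotonicity of $Q$, we have $\bar c_j\ge\max\{c_{tj},c'_{t-1,j}\}$.

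The quantity $\operatorname{tr}(D^{-1}Q(V,D))=\operatorname{tr}((V+D)^{-1}V)$ is decreasing in $D$. Hence $\sum_j\underline\omega_j\bar c_j\le\sum_j\omega_{t-1,j}c'_{t-1,j}$, and
$$\theta^{-q}\sum_j\omega_{tj}\Delta_{tj}\le\sum_j\underline\omega_j(\bar c_j-c'_{t-1,j})\le\sum_j(\omega_{t-1,j}-\underline\omega_j)c'_{t-1,j}.$$
The $j$-th term on the right vanishes unless the level moves from $\zeta=x_{t-1,j}$ to $\theta\zeta$. In that case it is at most
$$(1-\theta^{-1})\frac{\varphi(\zeta)}\zeta\,\theta^4\zeta^2\le\kappa\theta^4\psi(\zeta).$$
Each coordinate leaves each level at most once, so
$$\sum_{t,j}\omega_{tj}\Delta_{tj}\le\theta^{q+4}P.\tag{12}$$

Combining (2) with (10)–(12) gives $(2\theta^{-q}-\theta^{q+4})P\le N$. The coefficient is at least $2\exp(-0.1)-\exp(0.2)>\frac12$, so $P\le2N$. If $x_j>\gamma$, the term of $P$ with $\zeta=x_j/\theta$ is at least $\kappa\theta^{-q-1}\psi(x_j)\ge\psi(x_j)/(12q)$. Summing over these $j$ proves the lemma. ∎

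### A.5 Proof of Lemma 5 (Decompositions Control the Cost)

By Lemma 2(b) we may assume $\|L\|_F^2\le T$. We first turn the hindsight decomposition into one that uses no future gradients. The tools are the standard potential and be-the-leader arguments for online ridge regression (see Azoury & Warmuth, 2001).

Let $L_t$ be the columns of $L$, and let $B_t=I+\sum_{\tau\le t}L_\tau L_\tau^\top$. Define $W_{\tau t}=L_\tau^\top B_t^{-1}L_t$ for $\tau\le t$, and $W_{\tau t}=0$ otherwise. Then
$$\|W\|_F^2\le\sum_tL_t^\top B_t^{-1}L_t\le\ln\det B_n\le r\ln(1+T).$$

Fix $j$, and let $\beta_t$ minimize
$$F_t(\beta)=\|\beta\|^2+\sum_{\tau\le t}(g_{\tau,j}-\langle\beta,L_\tau\rangle)^2.$$
Entry $(j,t)$ of $X-XW$ equals $g_{t,j}-\langle\beta_t,L_t\rangle$. Its square is $F_t(\beta_t)-F_{t-1}(\beta_t)\le\min F_t-\min F_{t-1}$. Summing over $t$ gives
$$\nu_j(X-XW)^2\le F_n(e_j)=1+\nu_j^2.$$

Now let $Y=[y_1,\dots,y_n]$, so that $N=\langle Y,X\rangle$ and $y_{tj}=\omega_{tj}s_{tj}$. By Lemma 3, the rounds with $x_{tj}=\zeta$ satisfy $\sum s_{tj}^2\le(\theta^4-1)\zeta^2\le5\kappa\zeta^2$. Coordinate $j$ visits at most $1+\ln(2T)/\kappa$ levels. Therefore
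$$\nu_j(Y)^2\le5(\kappa+\ln2T)\varphi(x_j)^2\le q\,\varphi(x_j)^2.$$

Since $W$ is triangular, Cauchy–Schwarz and (2) give
$$\langle Y,XW\rangle=\sum_{\tau\le t}W_{\tau t}\langle g_\tau,y_t\rangle\le\|W\|_F\Big(\sum_t(\|z_t\|^2+h_t^2)\Big)^{1/2}\le\|W\|_F\sqrt{2N}\le\|W\|_F^2+\frac N2.$$
Add $\langle Y,X-XW\rangle\le\sum_j\nu_j(Y)(1+\nu_j)$ and rearrange:
$$N\le2r\ln(1+T)+2\sqrt q\sum_j\varphi(x_j)(1+\nu_j).\tag{13}$$

Put $\mu_j=K(1+\nu_j)\ge\gamma$. If $x_j>\mu_j$, then $x_j>\gamma$ and $\varphi(x_j)\mu_j\le\psi(x_j)$. Otherwise $\varphi(x_j)\mu_j\le\psi(\mu_j)$. Since $2\sqrt q/K=1/(48q)$, Lemma 4 bounds the last term of (13) by
$$\frac N2+\frac1{48q}\sum_j\psi(\mu_j).$$
Rearrange and use $4\ln(1+T)\le q$. ∎

### A.6 Proof of Lemma 6 (One Split for All Symmetric Norms)

The function $\psi$ of a test $(\rho,k,\lambda)$ satisfies
$$\psi(x)\le\frac{\rho x}{k\lambda}\ \text{ for all }x,\qquad\psi(x)\le\rho2^{-q}\le\frac\rho{2d}\ \text{ for }x\le\frac\lambda2.\tag{14}$$

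*Step 1: tests with large $\lambda$ stay within budget.* Suppose that $\rho\ge2qr$ and $\lambda\ge2K(1+\operatorname{top}_k(\nu)/k)$. Consider the sum in Lemma 5. By the first bound in (14), the $k$ largest $\nu_j$ contribute at most $\rho/2$. By the second, the others contribute at most $\rho/2$. The test's cost therefore never exceeds $qr+\rho/(24q)\le\rho$.

The decomposition $L=0$ has $r=0$ and $\nu_j\le\sqrt T$. So the largest grid value of $\lambda$ always qualifies, and the algorithm is well defined. For the decomposition and the $\rho$ of the lemma, we have $\rho\le4q\bar r$, and the dyadic spacing of the grid gives
$$k\lambda_t(\rho,k)\le4K\big(k+\operatorname{top}_k(\nu)\big).\tag{15}$$

*Step 2: the selected tests yield a common decomposition.* Fix an epoch ending at round $t'$, and write $\lambda_k=\lambda_{t'}(\rho,k)$. Let $\psi_k$ be the function of the test $(\rho,k,\lambda_k)$, and let $x^{(k)}$ be its levels after round $t'$. Its cost at that point is at most $\rho+1\le2\rho$. Lemma 4, (14) and $\gamma\le\lambda_k/2$ give
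$$\sum_j\psi_k(x_j^{(k)})\le49q\rho.$$

By (2), Lemma 3 and Lemma 2(a), the first $t'$ gradients have a decomposition of rank at most $8\rho$ with residual norms at most $3x^{(k)}$. Merge these decompositions over $k$ using Lemma 2(b), and restrict to the columns of the epoch. The resulting profile $(r',\nu')$ satisfies $r'\le8q\rho$ and $1+\nu'_j\le4x_j^{(k)}$ for all $j$ and $k$.

The rule of the epoch has $\psi(x)=\max_k\psi_k(x/(4K))$. Hence
$$\sum_j\psi\big(K(1+\nu'_j)\big)\le\sum_k\sum_j\psi_k(x_j^{(k)})\le49q^2\rho.$$
Lemma 5 now gives $N\le9q^2\rho\le36q^3\bar r$. Lemma 4 gives $\sum_{j:x_j>\gamma}\psi(x_j)\le B$, where $B=216q^3\rho$.

*Step 3: the largest levels.* Fix a grid value $k$, and put $x'_j=x_j/(4K)$. If $x'_j>\lambda_k$, then $x_j>\gamma$ and
$$\psi(x_j)\ge\psi_k(x'_j)=\min\Big\{\frac{x_j'^2}{\gamma^2},\ \frac{\rho x'_j}{k\lambda_k}\Big\}.$$
For such $j$ we therefore have $x'_j\le\gamma\sqrt{\psi(x_j)}+k\lambda_k\psi(x_j)/\rho$. Summing over any $k$ coordinates gives
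$$\operatorname{top}_k(x)\le4K\Big(k\lambda_k+\gamma\sqrt{kB}+\frac{k\lambda_kB}\rho\Big).$$
Substituting (15) proves the claim when $k$ is a power of two. For other $k$, take the power of two $k'$ with $k'\le k<2k'$ and use $\operatorname{top}_k(x)\le2\operatorname{top}_{k'}(x)$. ∎

### A.7 Proof of Lemma 7 (Sparse Substitute)

The case $u=0$ is trivial. By changing the signs of rows, assume $u\ge0$. The argument uses only $\nu\ge\nu(S)$. We may therefore assume $\nu>0$, and recover the general case from $\nu+\eta\mathbf 1$ by compactness as $\eta\downarrow0$.

Put $M=\sum_ju_j\nu_j$, $\tau=M/m$ and $J=\{j:u_j\nu_j<\tau\}$. Consider the polytope of vectors $v$ that satisfy $v_j=u_j$ outside $J$, $0\le v_j\nu_j\le\tau$ on $J$, and
$$L^\top v=L^\top u,\qquad\sum_t\langle g_t,v-u\rangle=0,\qquad\sum_jv_j=\sum_ju_j,\qquad\sum_jv_j\nu_j=M.$$
These equations have rank at most $m$. Let $u'$ minimize
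$$f(v)=\|S^\top(v-u)\|^2-2\sum_j\nu_j^2(v_j-u_j)^2$$
over the polytope. Since $u$ is feasible, $f(u')\le0$.

Let $F=\{j\in J:0<u'_j\nu_j<\tau\}$, and suppose that $|F|>2m$. Work in the coordinates $p_j=\nu_jv_j$. The directions supported on $F$ that preserve the equations form a space of dimension $n'\ge|F|-m>|F|/2$. Summed over an orthonormal basis of this space, the quadratic part of $f$ is at most
$$\sum_{j\in F}\frac{\nu_j(S)^2}{\nu_j^2}-2n'\le|F|-2n'<0.$$
So $f$ is strictly concave along a line on which $u'$ can move in both directions. This contradicts minimality, and hence $|F|\le2m$.

Every nonzero coordinate outside $F$ has $u'_j\nu_j\ge\tau$, so there are at most $m$ of them. Finally, $L^\top(u'-u)=0$ and $f(u')\le0$ give
$$\|X^\top(u'-u)\|^2\le2\sum_{j\in J}\nu_j^2(u'_j-u_j)^2\le2\tau\sum_j\nu_j(u'_j+u_j)=\frac{4M^2}m.\qquad∎$$

### A.8 Proof of Theorem 1 (Main Result)

When $r=0$ we have $\|X^\top u\|\le\sum_j|u_j|\nu_j\le\sum_ju_j^\downarrow\nu_j^\downarrow$. Also $\|u\|\le\|u\|_1$. It therefore suffices to prove (4) and (5) with $\sqrt{\bar r}$ in place of $\sqrt r$.

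(a) A coordinate of a grid vector has at most $n$ possible nonzero values. Hence $\sum_v\pi_v\le\frac12(1+\frac1{4d})^d\le1$, which settles $u=0$.

For $u\ne0$, take $u'$ and $m$ from Lemma 7, so that $R_T(u)=R_T(u')$. Set
$$\alpha=4\|u\|_1+\|X^\top u'\|/\sqrt{m\Lambda}.$$
Round each coordinate of $u'/\alpha$ to an adjacent multiple of $1/n$, in the direction that does not increase the inner product with $\sum_tg_t$. Zero coordinates stay zero. Call the result $v$.

Then $\|v-u'/\alpha\|_1\le1/(4T)$. It follows that $\|v\|_1\le\frac12$ and $\|X^\top v\|\le\|X^\top u'\|/\alpha+1$. Since $\|v\|_0\le3m$ and $\alpha\le(4+\sqrt T)\|u\|_1$, we also have $\ln(\alpha/\pi_v)\le Cm\Lambda$. Lemma 1(a) yields
$$R_T(u)\le R_T(\alpha v)\le1+\frac{2\|X^\top u'\|^2}\alpha+C\alpha m\Lambda\le1+C\sqrt{m\Lambda}\,\|X^\top u'\|+Cm\Lambda\|u\|_1.$$
By Lemma 7, $\sqrt m\,\|X^\top u'\|\le\sqrt m\,\|X^\top u\|+2\sum_j|u_j|\nu_j$. This proves (4).

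(b) At most $(q^3+1)(d+1)$ base learners are started, so their terms $\varepsilon$ sum to at most $1$. Take $\rho$ from Lemma 6. Its epochs partition the rounds. Assign the comparator $u$ to the split learners of these epochs, and $0$ to all other learners.

On one epoch, use the identity (3). Apply Lemma 1(c) with $\sum_t\|z_t\|^2\le N$. Apply Lemma 1(b) with $B=2x_j$, which Lemma 3 permits. The regret on the epoch is at most
$$(d+1)\varepsilon+C\Lambda\Big(\|X^\top u\|\sqrt{1+N}+\sum_j|u_j|x_j\Big).\tag{16}$$
Here $X$ may be taken to be the full gradient matrix, since this only increases $\|X^\top u\|$.

Set $u^\downarrow_{d+1}=0$. Rearrangement, summation by parts and Lemma 6 give
$$\sum_j|u_j|x_j\le\sum_k(u_k^\downarrow-u_{k+1}^\downarrow)\operatorname{top}_k(x)\le Cq^6\sum_ju_j^\downarrow(1+\nu_j^\downarrow)+Cq^4\sqrt{\bar r}\sum_j\frac{u_j^\downarrow}{\sqrt j}.$$
The last sum is at most $\|u\|\sqrt{1+\ln d}$. Insert these bounds and $N\le36q^3\bar r$ into (16), and add over at most $q^2$ epochs. This proves (5).

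Assigning $u$ instead to the Euclidean learner or to the scalar learners of step 4 proves (6). ∎

### A.9 Proof of Theorem 2 (Joint Lower Bound)

(a) This is the random-sign argument of Foster et al. (2017). Since $w_t$ does not depend on $\xi_t$, the learner's expected loss is zero. The remaining term is $\mathbb E\sup_{u\in\mathcal U_\sigma}\langle-X\xi,u\rangle=\operatorname{Rad}(\mathcal U,\sigma)$.

(b) Let $\Gamma$ be the infimum in the statement. Because $\mathcal U$ is compact, convex and solid, the set $\mathcal Y=\{Y\in\mathbb R^{d\times T}:\nu(Y)\in\mathcal U\}$ is compact and convex. For every matrix $E$,
$$\max_{Y\in\mathcal Y}\langle Y,E\rangle=\sup_{v\in\mathcal U}\sum_j|v_j|\nu_j(E).$$
Lemma 2(a) and Sion's minimax theorem give
$$\frac\Gamma2\le\inf_Z\max_{Y\in\mathcal Y}\big\{\sigma\|Z\|_F+\langle Y,X-XZ\rangle\big\}=\max\big\{\langle Y,X\rangle:Y\in\mathcal Y,\ \|X^\top Y\|_F\le\sigma\big\}.$$

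Let $Y$ attain the last maximum, and define
$$F(\xi)=\sup_{u\in\mathcal U_\sigma}\langle X\xi,u\rangle,\qquad\beta(\xi)=\max\Big\{\frac{\|X^\top Y\xi\|}\sigma,\ \max_{j:\nu_j(Y)>0}\frac{|(Y\xi)_j|}{\nu_j(Y)}\Big\}.$$
By solidity, $Y\xi\in\beta(\xi)\,\mathcal U_\sigma$. Hence
$$\langle Y,X\rangle=\mathbb E\langle X\xi,Y\xi\rangle\le\mathbb E[\beta F]\le(\mathbb E\beta^2)^{1/2}(\mathbb EF^2)^{1/2}.$$

The first entry in the definition of $\beta$ has second moment at most $1$. By Hoeffding's inequality, the square of the second entry exceeds $y$ with probability at most $2d\exp(-y/2)$. Thus $\mathbb E\beta^2\le2\ln2d+3$.

The Khintchine–Kahane inequality states that $\mathbb E\,p(\sum_t\xi_tg_t)^2\le2\,(\mathbb E\,p(\sum_t\xi_tg_t))^2$ for every seminorm $p$ (Latała & Oleszkiewicz, 1994). It applies to $F$ because $\mathcal U_\sigma$ is symmetric about the origin. We conclude that
$$\Gamma\le2\sqrt{2(2\ln2d+3)}\,\operatorname{Rad}(\mathcal U,\sigma)\le8\sqrt{\ln2d}\,\operatorname{Rad}(\mathcal U,\sigma).\qquad∎$$

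### A.10 Proof of Corollary 3 (Instance Optimality)

(a) The box $\{v:|v|\le|u|\}$ is compact, convex and solid, and it lies in $\mathcal U$. Apply Theorem 2(b) to this box, and combine it with (4) and $r\le d$.

(b) The ball contains every signed permutation of $u$, so $\sum_ju_j^\downarrow\nu_j^\downarrow\le\sup_{v\in\mathcal U}\sum_j|v_j|\nu_j$. Combine Theorem 2(b) with (5), using $\sqrt r\|u\|+\|u\|_1\le2\sqrt d\|u\|$. ∎

### A.11 Proof of Corollary 4 (Recovery of the SLR-FTRL Bound)

Let $M_t$ be either of the two preconditioners of [SLR], and let $R$ be the corresponding bound $R_T^L$ or $R_T^S$. Their definitions give
$$\sqrt\delta\,I\preceq M_{T-1}\preceq M_T,\qquad R\ge\tfrac12u^\top M_Tu+\delta^{-1/2}.$$
The iterate $w=-M_{T-1}^{-1}\sum_{t<T}g_t$ has $\|w\|\le B_w$. Therefore
$$R_T(u)-R_T(w)=\langle M_{T-1}w,u-w\rangle+\langle g_T,w-u\rangle\le\tfrac14u^\top M_Tu+B_w+\|u\|.$$
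Since $\|u\|\le\frac14\sqrt\delta\|u\|^2+\delta^{-1/2}$, the right side is at most $R+B_w$. Bounding $R_T(w)$ by (6) finishes the proof. ∎
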